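# On the Cost of Monotonicity for Partial Frontier Estimators with Many Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M$ be the order-$m$ partial frontier of a bounded output produced from $d$ inputs, and let $\hat M_n$ be its empirical estimator. For fixed $d$, Daouia and Park showed that every convex combination of the two monotone envelopes of $\hat M_n$ is $\sqrt n$-equivalent to $\hat M_n$. We determine how far this extends when $d$ grows. We assume that the conditioning events have probability bounded away from zero, that the slopes of $M$ are of order $1/d$, and that the joint law satisfies similarly scaled smoothness bounds of order $\beta\in(1,2]$. Risk is the largest pointwise mean absolute error, over an inner cube and a large enough class of this kind. For $d\le n$, the risk of $\hat M_n$ is of order $n^{-1/2}$, whereas the minimax risk among *all* isotonic estimators is of order $n^{-1/2}+(d/n)^\beta$. The average of the two envelopes attains this bound. Any other fixed convex combination has risk of order $n^{-1/2}+d/n$. For $\beta=2$, an isotonic estimator that is pointwise $\sqrt n$-equivalent to $\hat M_n$, uniformly over the class, exists if and only if $d=o(n^{3/4})$. Under further conditions on the conditional distribution, quantile frontiers have the same critical dimension.

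*AMS subject classification:* 62G05; 62C20; 91B38

*Key words:* isotonic, monotone envelope, minimax lower bound, growing dimension, random walk, partial frontier.

## 1 Introduction

Suppose that a function $M$ on a rectangle $\mathbb D\subset\mathbb R^d$ is isotonic, that is, nondecreasing in each argument, while its natural estimator $\hat M_n$ is not. With $x'$ ranging over $\mathbb D$ and $\lambda\in[0,1]$, the estimators
$$\hat M_n^u(x)=\sup_{x'\le x}\hat M_n(x'),\qquad \hat M_n^\ell(x)=\inf_{x'\ge x}\hat M_n(x'),\qquad \hat M_n^\lambda=\lambda\hat M_n^u+(1-\lambda)\hat M_n^\ell$$
are all isotonic. Mukerjee and Stern (1994) recommended the hybrid $\hat M_n^\star=\hat M_n^{1/2}$, and Daouia and Simar (2005) brought it to frontier estimation. Extending a result of Kochar, Mukerjee and Samaniego (2000), Daouia and Park (2013) proved that, for every $\lambda$,
$$r_n\sup_{x\in\mathbb D}|\hat M_n^\lambda(x)-\hat M_n(x)|\xrightarrow{p}0. \tag{1}$$
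They assume that $M$ has positive first and continuous second partial derivatives, and that $r_n(\hat M_n-M)$ is asymptotically equicontinuous and obeys an almost sure growth bound. Monotonicity is then said to be free of charge.

Their multivariate applications are the partial frontiers of Cazals, Florens and Simar (2002) and of Aragon, Daouia and Thomas-Agnan (2005). A main attraction of these frontiers is that they can be estimated at the rate $\sqrt n$ whatever the number $d$ of inputs. We ask whether monotonicity also remains free as $d$ grows, and whether the weight $\lambda$, about which (1) says nothing, matters.

The table gives the answer for the order-$m$ frontier. It assumes conditions (F1)–(F3) below with $\beta=2$ and a large enough class constant, and $d\le n$. Risk and equivalence are pointwise, but uniform over the class and over an inner cube of $\mathbb D$.

| Estimator | Order of the maximal risk | $\sqrt n$-equivalent to $\hat M_n$ exactly when |
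|---|---|---|
| $\hat M_n$ | $n^{-1/2}$ | always |
| best isotonic estimator | $n^{-1/2}+(d/n)^2$ | $d=o(n^{3/4})$ |
| $\hat M_n^\star$ | $n^{-1/2}+(d/n)^2$ | $d=o(n^{3/4})$ |
| $\hat M_n^\lambda$, fixed $\lambda\ne1/2$ | $n^{-1/2}+d/n$ | $d=o(n^{1/2})$ |

Requiring the estimate to be monotone can thus cost a power of $n$, although the target is smooth and strictly increasing. The lower bound covers every isotonic estimator based on the data, including smoothed, rearranged and least squares estimators.

Earlier theory for monotonized estimators keeps $d$ fixed. Westling, van der Laan and Carone (2020) proved (1) for isotonic regression under a local form of equicontinuity. Dette, Kroll and Volgushev (2026) found that rearranged estimators need an extra centering term when the target is flat. Chernozhukov, Fernández-Val and Galichon (2009) and Chen et al. (2021) showed that suitable monotonizing operators never increase $L^p$ or uniform error, so no price can appear under those losses.

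The closest lower bound known to us is due to Abowd et al. (2021), who showed that forcing a privatized table to be nonnegative can raise its per-query error. Critical dimensions that are powers of $n$ are familiar from the estimation of smooth functionals (Koltchinskii and Zhilova 2021). There they limit all estimators, whereas here they are caused by the constraint alone.

Section 2 gives an expansion of the envelopes and the lower bound, with the ideas of their proofs. Section 3 derives the minimax rates and treats quantile frontiers. Section 4 discusses the scope of the results. Proofs are in the Appendix.

## 2 General results

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\sim P$, with $X\in\mathbb R^d$ and $Y\in[0,1]$. After an affine change of each input we take $\mathbb D=[0,1]^d$; the inputs themselves are not confined to $\mathbb D$. Put $\mathbb D_0=[1/4,3/4]^d$ and $\rho=\min(1,d/n)$. We write $e_j$ for the unit vectors and $\mathbf 1=(1,\dots,1)$.

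Let $F_X(x)=P(X\le x)$ and $F(y|x)=P(Y\le y\mid X\le x)$. For a fixed integer $m\ge1$, the order-$m$ frontier and its estimator are
$$M(x)=\int_0^1\{1-F^m(y|x)\}\,dy,\qquad \hat M_n(x)=\int_0^1\{1-\hat F_n^m(y|x)\}\,dy.$$
Here $\hat F_n(\cdot|x)$ is the empirical distribution function of the $Y_i$ with $X_i\le x$, set to $1$ if there are none. For bounded measurable $g$, put $G_g(x)=\mathbb E[g(Y)1(X\le x)]$.

Fix $\beta\in(1,2]$ and $L\ge1$. Let $\mathcal P(L)$ be the class of laws that satisfy the following on $\mathbb D$.

**(F1)** $F_X(0)\ge1/L$.

**(F2)** For every measurable $g$ with $|g|\le1$, the function $G_g$ is continuously differentiable, and for all $j$ and $t>0$,
$$|\partial_jG_g(x)|\le L/d,\qquad|\partial_jG_g(x+te_j)-\partial_jG_g(x)|\le Lt^{\beta-1}/d.$$
For $j\ne k$, the derivative $\partial^2_{jk}F_X$ exists, is continuous, and is at most $L/d^2$.

**(F3)** $\partial_jM(x)\ge1/(Ld)$ for all $j$.

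Conditions (F1) and (F3) quantify the assumptions $\inf_{\mathbb D}F_X>0$ and (C1) of Daouia and Park. Condition (F2) with $\beta=2$ takes the place of their (C2), but it concerns the joint law and not only $M$. Since $0\le M\le1$, the slopes cannot all exceed $1/d$, so (F3) asks for the largest possible order.

Throughout, $c$ and $C$ denote positive constants that depend only on $m,\beta,L$, and on $\alpha$ in Section 3.2. The same holds for the constants implied by $\asymp$. They never depend on $n$, $d$, $P$ or $x$.

**Example.** For $a\in[1/2,3/4]$, let $P^a$ have independent inputs, uniform on $[1-2d,1]$. Let the output be binary, with $P(Y=0\mid X)=a2^{-N}$, where $N$ is the number of positive coordinates of $X$. Then $P^a\in\mathcal P(L_m)$ for all $d$, with $L_m=8(8/3)^m$. This is checked in the Appendix.

The influence of a firm with output $z$ on $M(x)$ is
$$\xi_x(z)=\frac m{F_X(x)}\int_0^1F^{m-1}(y|x)\{F(y|x)-1(z\le y)\}\,dy. \tag{2}$$
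Let $Q_{j,x}$ be the law of the output on the $j$th face of the orthant $\{X\le x\}$, defined by $\int g\,dQ_{j,x}=\partial_jG_g(x)/\partial_jF_X(x)$. For $Y_1',Y_2',\dots$ drawn independently from $Q_{j,x}$, put
$$b_j(x)=\mathbb E\max_{k\ge0}\Big\{-\sum_{i=1}^k\xi_x(Y_i')\Big\},\qquad B(x)=\sum_{j=1}^db_j(x).$$
We shall see that $0\le B(x)\le Cd$ on $\mathcal P(L)$, and that $B(x)\ge cd$ in the Example.

**Theorem 1.** *For all $n,d\ge1$, $P\in\mathcal P(L)$ and $x\in\mathbb D_0$,*
$$\mathbb E\Big|\hat M_n^u(x)-\hat M_n(x)-\frac{B(x)}n\Big|+\mathbb E\Big|\hat M_n^\ell(x)-\hat M_n(x)+\frac{B(x)}n\Big|\le C\Big\{\frac{\sqrt d}n+\Big(\frac dn\Big)^\beta\Big\}.$$

The two envelopes are displaced by the same amount in opposite directions, and only $\lambda=1/2$ cancels it. The reason is that moving one face of the orthant removes or adds firms one at a time. In either direction this generates nearly the same random walk.

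The difficulty is that the envelopes optimize over all $d$ faces at once, and a firm may lie near several of them. We handle this by bounding the interaction by terms that are themselves additive over the faces.

Fix $x\in\mathbb D_0$, a sign $s\in\{-1,1\}$ and $\eta\in(0,1)$. Call $t\in[0,\infty)^d$ *admissible* if $x+st\in\mathbb D$. Let $D(t)$ be the symmetric difference of $\{z:z\le x\}$ and $\{z:z\le x+st\}$, and put $D_j(u)=D(ue_j)$. The $j$th *depth* of $z$ is $\delta_j(z)=|z_j-x_j|$ if $z\le\mathbf 1$ and $z_j>0$, and $\delta_j(z)=\infty$ otherwise. Let $O_j$ be the set of $z$ with $\delta_j(z)<\infty$ for which

(a) $\delta_k(z)\le\min\{\delta_j(z),\eta\}$ for some $k\ne j$, or

(b) $\delta_j(z)>\eta$, and $\delta_k(z)<\infty$ for more than $1/\eta$ indices $k\ne j$.

Let $E_J$ be the set of $z$ with $\delta_j(z)<\infty$ for at least two indices $j\in J$.

**Lemma 1.** *For admissible $t$ and $J(t)=\{j:t_j>\eta\}$,*
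$$\Big|1_{D(t)}-\sum_j1_{D_j(t_j)}\Big|\le\sum_j1_{O_j}\,1(\delta_j\le t_j)+\eta^{-1}1_{E_{J(t)}}.$$

The next result shows that the term $(d/n)^\beta$ is unavoidable, and that the obstruction is present near every law of the class. An estimator is called *isotonic* if all its realizations are isotonic on $\mathbb D$.

**Theorem 2.** *Let $n\ge1$, $d\ge2$ and $P_0\in\mathcal P(L)$. There is a finite family of laws in $\mathcal P(2L)$, each within total variation distance $\rho^\beta$ of $P_0$, with the following property. For every isotonic estimator $T_n$, even one that uses knowledge of $P_0$, there are a law in the family and a point $x\in\mathbb D_0$ for which*
$$\mathbb P\{|T_n(x)-M(x)|\ge c\rho^\beta\}\ge1/3.$$

To construct the family, take a small constant $\gamma\le1/4$ and put
$$h=\gamma\rho,\qquad w=\gamma h^\beta,\qquad p=\lfloor d/2\rfloor,\qquad r=\lfloor3nw\rfloor,\qquad k=p+r.$$
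Note that $r\le3\gamma^2d\le p$. Let $V\in[0,1]$ have a fixed distribution function $\Phi\in C^\infty(\mathbb R)$. Let $\nu_j$ be the law of a firm with inputs $(1/2+hV)e_j$ and output $0$. For each $k$-element subset $A$ of $\{1,\dots,2p\}$, define
$$P_A=(1-w)P_0+\frac wk\sum_{j\in A}\nu_j. \tag{3}$$
Complements are taken in $\{1,\dots,2p\}$. Most of the $\nu_j$ in (3) contribute no observation, and this gives the key property.

**Lemma 2.** *One can define two uniformly distributed $k$-element sets $A,A'$ and a single sample of size $n$ so that the sample is i.i.d. from $P_A$ given $A$, it is i.i.d. from $P_{A'}$ given $A'$, and $\mathbb P(A^c\subset A')\ge2/3$.*

Write $x(A)=\frac12\mathbf 1+h\sum_{j\in A}e_j$. The orthant below $x(A^c)$ contains none of the unproductive firms added in $P_A$. The orthant below $x(A')$ contains all those added in $P_{A'}$. An accurate estimate must therefore be larger at $x(A^c)$ than at $x(A')$, and monotonicity forbids this when $A^c\subset A'$. This is a variant of the method of two mixtures (Tsybakov 2009, Section 2.7), in which the point of evaluation is randomized together with the parameter.

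## 3 Main applications

### 3.1 Minimax estimation of order-$m$ frontiers

Define the maximal pointwise risk
$$R(T_n)=\sup_{P\in\mathcal P(L)}\ \sup_{x\in\mathbb D_0}\mathbb E|T_n(x)-M(x)|.$$

**Theorem 3.** *Let $L\ge2L_m$. Uniformly in $n,d\ge1$ and $\lambda\in[0,1]$,*

*(i) $\inf_{T_n}R(T_n)\asymp R(\hat M_n)\asymp n^{-1/2}$;*

*(ii) $\inf_{T_n\text{ isotonic}}R(T_n)\asymp R(\hat M_n^\star)\asymp n^{-1/2}+\rho^\beta$;*

*(iii) $R(\hat M_n^\lambda)\asymp n^{-1/2}+\rho^\beta+|2\lambda-1|\rho$.*

In particular, when $d\ge n$ no isotonic estimator has risk tending to zero, while $\hat M_n$ keeps the rate $\sqrt n$.

Now let $d=d_n$. Call $T_n$ *free of charge* if $\sqrt n\{T_n(x)-\hat M_n(x)\}\to0$ in probability, uniformly in $P\in\mathcal P(L)$ and $x\in\mathbb D_0$. The supremum over $x$ is here outside the probability.

**Corollary 1.** *Let $L\ge2L_m$.*

*(i) An isotonic estimator that is free of charge exists if and only if $d=o(n^{1-1/(2\beta)})$. In that case $\hat M_n^\star$ is one.*

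*(ii) For fixed $\lambda\ne1/2$, $\hat M_n^\lambda$ is free of charge if and only if $d=o(\sqrt n)$.*

*(iii) If some isotonic $T_n$ satisfies $\sqrt n\sup_{\mathbb D}|T_n-\hat M_n|\to0$ in probability, uniformly over $\mathcal P(L)$, then $d=o(\sqrt n)$.*

### 3.2 Estimation of quantile frontiers

For fixed $\alpha\in(0,1)$, let $\psi_\alpha(x)=\inf\{y\in[0,1]:F(y|x)\ge\alpha\}$, and define $\hat\psi_{\alpha,n}$ in the same way from $\hat F_n$. Let $\mathcal Q(L)$ consist of the laws satisfying (F1) and (F2) for which there is an interval $I\subset(0,1)$ such that, for all $x\in\mathbb D$ and all $j$:

**(Q1)** $[\psi_\alpha(x)-1/L,\psi_\alpha(x)+1/L]\subset I$, and $\partial F(y|x)/\partial x_j\le-1/(Ld)$ for $y\in I$.

**(Q2)** On $I$, $F(\cdot|x)$ has an $L$-Lipschitz derivative $f(\cdot|x)$ with values in $[1/L,L]$. Moreover $\partial_jG_g(x)\le L(y'-y)/d$ for $g=1_{(y,y']}$ and $y<y'$ in $I$.

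For $L$ large in terms of $\alpha$, this class is nonempty in every dimension. Indeed, in the Example one may replace the outputs $0$ and $1$ by draws from the distribution functions $y$ and $y^2$ on $[0,1]$.

For $y\in I$, the law of $(X,1(Y>y))$ belongs to $\mathcal P(L)$ with $m=1$. Let $B^{(y)}(x)$ be its value of $B(x)$, and put $B_\alpha(x)=B^{(y_0)}(x)/f(y_0|x)$ with $y_0=\psi_\alpha(x)$.

**Theorem 4.** *(i) If $d=o(n^{1-1/(2\beta)})$, then for every $\lambda\in[0,1]$, uniformly in $P\in\mathcal Q(L)$ and $x\in\mathbb D_0$,*
$$\sqrt n\{\hat\psi^\lambda_{\alpha,n}(x)-\hat\psi_{\alpha,n}(x)\}-(2\lambda-1)B_\alpha(x)/\sqrt n\xrightarrow{p}0.$$

*(ii) Theorem 2 holds with $\psi_\alpha$ and $\mathcal Q$ in place of $M$ and $\mathcal P$.*

So the hybrid is again free of charge when $d=o(n^{1-1/(2\beta)})$. When $d/n^{1-1/(2\beta)}\to\infty$ and $L$ is large, no isotonic estimator is uniformly $\sqrt n$-consistent.

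## 4 Concluding remarks

For fixed $d$, the equivalence (1) cannot distinguish between weights. When $d$ grows, the weight of Mukerjee and Stern is the only fixed weight that is rate optimal in all dimensions on our classes, and no other isotonic estimator improves on its rate.

The estimators on $\mathbb D$ use only the $N$ firms with $X_i\le\mathbf 1$. If the law of $(X,Y)$ given $X\le\mathbf 1$ lies in $\mathcal P(L)$, Theorem 1 applies conditionally, with $N$ in place of $n$. The relevant comparison is then between $d$ and the number of comparable firms, which can be small even in a large sample.

We have not treated smoothness $\beta>2$, points near the boundary of $\mathbb D$, orders $m$ and $\alpha$ that vary with $n$, or the computation of the envelopes for large $d$. The family (3) perturbs the law of the inputs, so the lower bound does not cover the case where that law is known.

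## Appendix: proofs

**Preliminaries.** For a signed measure on $[0,1]$, put $\|\mu\|_K=\sup_y|\mu[0,y]|$. Let $\mu_x=P(Y\in\cdot\,,X\le x)$, with empirical version $\hat\mu_x$. Then $M(x)=\tau(\mu_x)$, where
$$\tau(\mu)=\int_0^1\{1-(\mu[0,y]/\mu[0,1])^m\}\,dy.$$
Define $\xi_\mu$ by (2) with $\mu$ in place of $\mu_x$. Taylor's formula for $(a,b)\mapsto(a/b)^m$ shows that, for positive measures with masses in $[1/(2L),1]$,
$$\|\xi_\mu\|_\infty\le C,\qquad|\tau(\mu')-\tau(\mu)|+\|\xi_{\mu'}-\xi_\mu\|_\infty\le C\|\mu'-\mu\|_K, \tag{A.1}$$
$$\Big|\tau(\mu')-\tau(\mu)-\int\xi_\mu\,d(\mu'-\mu)\Big|\le C\|\mu'-\mu\|_K^2. \tag{A.2}$$
With (F2) and (F3), this gives for $x\le x'$ in $\mathbb D$
$$\|x'-x\|_1/(Ld)\le M(x')-M(x)\le C\|x'-x\|_1/d. \tag{A.3}$$

By (A.2), $\partial_jM(x)$ equals $\partial_jG_g(x)$ evaluated at $g=\xi_x$. Since $|\partial_jG_g|\le\|g\|_\infty\partial_jF_X$, it follows that $\partial_jF_X\ge c/d$ on $\mathbb D$. By (F2), $Q_{j,x}$ is a total variation limit of probability measures, hence a probability measure. Also $\int\xi_x\,dQ_{j,x}\ge L^{-2}$.

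The walk $(\Sigma_k)$ in the definition of $b_j(x)$ thus has bounded steps with mean at most $-L^{-2}$. Hoeffding's inequality gives
$$\mathbb E(\Sigma_k)_++\mathbb E(\Sigma_k)_+^2\le Ce^{-ck}. \tag{A.4}$$
Its maximum therefore has second moment at most $C$, and $B(x)\le Cd$.

Finally, put $\kappa_n(x)=\|\hat\mu_x-\mu_x\|_K$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\kappa_n^2(x)\le C/n$. Moreover,
$$|\hat M_n(x)-M(x)|\le C\kappa_n(x),\qquad\Big|\hat M_n(x)-M(x)-\int\xi_x\,d(\hat\mu_x-\mu_x)\Big|\le C\kappa_n^2(x). \tag{A.5}$$
This follows from (A.1) and (A.2) when $\kappa_n(x)\le1/(2L)$, and from boundedness otherwise.

**Verification of the Example.** On $\mathbb D$,
$$F_X(x)=\prod_j\frac{2d-1+x_j}{2d},\qquad q(x):=P(Y=0\mid X\le x)=a\prod_j\frac{2d-1+x_j/2}{2d-1+x_j}\in[3/8,3/4].$$
Each $G_g$ is affine in each coordinate. We have $F_X(0)\ge1/2$, $\partial_jF_X\le1/(2d)$ and $\partial_{jk}^2F_X\le1/(4d^2)$, which gives (F1) and (F2). Since $M=1-q^m$ and $-\partial_j\log q\ge1/(8d)$, (F3) holds with $L=L_m$. Finally $Q_{j,x}\{0\}\ge3/16$ and $-\xi_x(0)\ge(3/8)^{m-1}/4$, so the first step of the walk alone gives $b_j(x)\ge c$. $\square$

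**Proof of Lemma 1.** Fix $z$ and let $I=\{j:\delta_j(z)\le t_j\}$. If $s=-1$, then $D(t)$ is the union of the $D_j(t_j)$, and $z\in D_j(t_j)$ implies $j\in I$. If $s=1$, the $D_j(t_j)$ are disjoint subsets of $D(t)$, and every other point of $D(t)$ has $|I|\ge2$. In both cases the left side is at most $(|I|-1)_+$.

Suppose $|I|\ge2$, and let $k\in I$ minimize $\delta_k(z)$. If $\delta_k(z)\le\eta$, then (a) holds for every $j\in I\setminus\{k\}$. Otherwise $I\subset J(t)$, so $z\in E_{J(t)}$. In that case either $|I|-1\le1/\eta$, or (b) holds for every $j\in I$. $\square$

**Proof of Theorem 1.** Fix $x$ and $s$, and write $\zeta=-\xi_x$ and $\kappa_n=\kappa_n(x)$. For admissible $t$, put
$$H(t)=ns\{\hat M_n(x)-\hat M_n(x+st)\},\qquad H^*=\max_tH(t)\in[0,n].$$
The maximum exists because $H$ takes finitely many values. It equals $n(\hat M_n^u-\hat M_n)(x)$ for $s=-1$ and $n(\hat M_n-\hat M_n^\ell)(x)$ for $s=1$. We must show that
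$$\mathbb E|H^*-B(x)|\le C\{\sqrt d+n(d/n)^\beta\}. \tag{A.6}$$
Since $|H^*-B(x)|\le n+Cd$, we may assume that $n/d$ exceeds a large constant.

We choose constants in the order $C_1,\eta,\varepsilon,\varepsilon'$. The first is large in terms of $m$ and $L$, and each of the others is small in terms of $m,\beta,L$ and those before it. In particular $C_1\ge2\|\zeta\|_\infty$ and $\varepsilon'\le\varepsilon\le\varepsilon^{\beta-1}\le\eta\le1/4$. Let $\bar u_j$ be the largest $u\le\varepsilon d$ for which $ue_j$ is admissible. Then $\varepsilon\le\bar u_j\le1$.

*Step 1: independent random walks.* By (F2), $\delta_j(X)$ has density at most $2L/d$ on $[0,1]$. For $k\ne j$, the pair $(\delta_j(X),\delta_k(X))$ has density at most $4L/d^2$ on $[0,1]^2$. A union bound for (a) and Markov's inequality for (b) give
$$P\{X\in O_j,\ \delta_j(X)\le u\}\le8Lu\min(u,\eta)/d. \tag{A.7}$$
On $D_j(\varepsilon)\setminus O_j$, the depth $\delta_j$ is strictly the smallest, so these sets are disjoint. Put $\iota=j$ and $U=\delta_j(X)$ when $X$ lies in the $j$th of them, and $\iota=U=0$ when it lies in none. By (A.7) and $\partial_jF_X\ge c/d$, we have $P(\iota=j)\ge c/d$.

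For $|g|\le1$ and $u\le\varepsilon$,
$$\mathbb E[g(Y)1_{D_j(u)}(X)]=\int_0^u\partial_jG_g(x+sve_j)\,dv.$$
By (F2), the integrand is within $Lv^{\beta-1}/d$ of $\partial_jF_X(x)\int g\,dQ_{j,x}$. Apply this on each interval of a partition of $[0,u]$, with its own $g$. It follows that the law of $(\delta_j(X),Y)$ on the event $\{X\in D_j(u)\}$ is within $Lu^\beta/d$, in variation norm, of the product measure $\partial_jF_X(x)\,dv\otimes Q_{j,x}$ on $[0,u]\times[0,1]$.

By (A.7), removing $O_j$ raises this distance to at most $9Lu^\beta/d$. Hence the law of $(U,Y)$ on $\{\iota=j,U\le u\}$ is within $18Lu^\beta/d$ of the product of its first marginal with $Q_{j,x}$. A maximal coupling, conditional on $(\iota,U)$, now gives a variable $Y'$ whose conditional law is $Q_{j,x}$ on $\{\iota=j\}$, and
$$\mathbb P(\iota=j,\ U\le u,\ Y'\ne Y)\le9L\min(u,\varepsilon)^\beta/d.$$

Carry out this construction independently for each observation. Call an observation *irregular for $j$* if $X\in O_j$, or if $\iota=j$ and $Y'\ne Y$. Then for all $u\ge0$,
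$$\mathbb P\{\text{irregular for }j,\ \delta_j(X)\le u\}\le17L\min(\eta u,u^\beta)/d. \tag{A.8}$$

For each $j$, list the $Y_i'$ with $\iota_i=j$ in increasing order of $U_i$. Let $K_j$ be their number, and continue the list with fresh draws from $Q_{j,x}$. Given all the $(\iota_i,U_i)$, the $d$ lists are independent i.i.d. sequences with laws $Q_{j,x}$.

Let $W_j$ be the maximum of the partial sums of $\zeta$ along the $j$th list, including the empty sum. Let $W_j'$ be the maximum up to time $K_j$. The $W_j$ are independent, with means $b_j(x)$ and bounded variances. By (A.4), $\mathbb E(W_j-W_j')\le C\mathbb Ee^{-cK_j}\le Ce^{-cn/d}$. Therefore
$$\mathbb E\Big|\sum_jW_j'-B(x)\Big|\le C\sqrt d+Cde^{-cn/d}. \tag{A.9}$$

*Step 2: bounds for one face.* Let $N_j(u)$ be the number of observations with $\delta_j(X_i)\le u$, and let $R_j(u)$ be the number of these that are irregular for $j$. For $0\le u\le\bar u_j$, put
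$$S_j(u)=\sum_i\zeta(Y_i)1_{D_j(u)}(X_i),\qquad V_j(u)=S_j(u)+C_1R_j(u)+2\eta N_j(u)+C_1\eta\,nu/d,$$
and define
$$W_j^-=\max_{u\le\varepsilon}\{S_j(u)-C_1R_j(u)\},\qquad W_j^+=\max_{u\le\bar u_j}\{S_j(u)+C_1R_j(u)+C_1\eta^2(n/d)1(u>\eta)\}.$$
For $u\le\varepsilon$, the sum of $\zeta(Y_i')$ over the observations in $D_j(u)$ with $\iota_i=j$ is within $C_1R_j(u)$ of $S_j(u)$. The function maximized in $W_j^+$ is at most $V_j$. So, almost surely,
$$0\le W_j^-\le W_j'\le W_j^+\le V_j^*:=\sup_{u\le\bar u_j}V_j(u).$$
We claim that
$$\mathbb E(V_j^*)^2\le C,\qquad\mathbb E(W_j^+-W_j^-)\le C(d/n)^{\beta-1}. \tag{A.10}$$

By (A.2), (A.3) and $u\le\varepsilon d$,
$$\mathbb ES_j(u)\le-\frac{nu}{Ld}+\frac{Cnu^2}{d^2}\le-\frac{nu}{2Ld}.$$
Using (A.8), $\mathbb EN_j(u)\le2Lnu/d$ and the smallness of $\eta$, we get $\mathbb EV_j(u)\le-nu/(4Ld)$.

Put $u_k=kd/n$ for integers $k\ge0$. When $u_k\le u\le\min(u_{k+1},\bar u_j)$,
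$$V_j(u)\le\Lambda_k:=V_j(u_k)+C\,\#\{i:u_k\le\delta_j(X_i)\le u_{k+1}\}+C.$$
The variable $\Lambda_k$ is a constant plus a sum of $n$ independent bounded terms. Each term is nonzero with probability at most $2L(k+1)/n$, and $\mathbb E\Lambda_k\le C-k/(4L)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, a small constant $\theta>0$ gives
$$\mathbb Ee^{\theta\Lambda_k}\le\exp\{\theta\,\mathbb E\Lambda_k+C\theta^2(k+1)\}\le Ce^{-ck}.$$
Summing over $k$ gives $\mathbb Ee^{\theta V_j^*}\le C$, which proves the first part of (A.10).

Changing one triple $(X_i,Y_i,Y_i')$ changes $\Lambda_k$ by at most $C$, so the bound $Ce^{-ck}$ also holds conditionally on that triple. Consequently $\sigma_j=\sup\{u\le\bar u_j:V_j(u)\ge0\}$ satisfies
$$\mathbb P(\sigma_j\ge u_k\mid X_i,Y_i,Y_i')\le Ce^{-ck}.$$
Splitting according to the depth of each observation and using (A.8), we obtain
$$\mathbb ER_j(\sigma_j)\le Cn\sum_{k\ge0}\frac{u_{k+1}^\beta}d\,e^{-ck}\le C(d/n)^{\beta-1}.$$
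The maximum defining $W_j^+$ is attained at some $u\le\sigma_j$. Hence
$$W_j^+-W_j^-\le2C_1R_j(\sigma_j)+V_j^*1(\sigma_j>\varepsilon).$$
By the Cauchy–Schwarz inequality, the last term has mean at most $Ce^{-cn/d}$. This proves (A.10).

*Step 3: two events of high probability.* Let $\Omega_1$ be the event that $\sup_{v\in\mathbb D}\|\hat\mu_v-\mu_v\|_K\le\varepsilon'$. Lower orthants in $\mathbb R^{d+1}$ have VC dimension $d+1$. The Vapnik–Chervonenkis inequality and Sauer's lemma (Devroye, Györfi and Lugosi 1996, Chapters 12–13) give, for large $n/d$,
$$\mathbb P(\Omega_1^c)\le8\{en/(d+1)\}^{d+1}e^{-n\varepsilon'^2/32}\le Ce^{-cn}.$$

Let $\Omega_2$ be the event that $\#\{i:X_i\in E_J\}\le\eta^3n|J|/d$ for all $J$ with $|J|\le\varepsilon d/\eta$. For $|J|=k\ge1$, (F2) gives $P(X\in E_J)\le Lk^2/d^2$. A binomial variable with mean $\mu$ is at least $a>0$ with probability at most $(e\mu/a)^a$. So a given $J$ violates the bound with probability at most
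$$\Big(\frac{eLk}{\eta^3d}\Big)^{\eta^3nk/d}\le\Big(\frac kd\Big)^{\eta^3nk/(2d)},$$
because $k/d\le\varepsilon/\eta$ is small. For the same reason, $k/d\le1/e$ and $\binom dk\le(d/k)^{2k}$. A union bound gives
$$\mathbb P(\Omega_2^c)\le\sum_{k\ge1}\exp[-k\{\eta^3n/(2d)-2\}]\le Ce^{-cn/d}.$$

*Step 4: separating the faces.* Work on $\Omega_1\cap\Omega_2$. Let $t$ be admissible with $\|t\|_1\le\varepsilon d$, and put $\Delta(t)=\#\{i:X_i\in D(t)\}$. Then $t_j\le\bar u_j$, $|J(t)|\le\varepsilon d/\eta$, and
$$\Delta(t)\le\sum_jN_j(t_j),\qquad\kappa_n+\Delta(t)/n\le(3+L)\varepsilon.$$
Apply (A.2) at $\hat\mu_x$, replace $\xi_{\hat\mu_x}$ by $\xi_x$ using (A.1), and then use Lemma 1 and the definition of $\Omega_2$. This gives
$$\Big|H(t)-\sum_jS_j(t_j)\Big|\le C_1\sum_j\Big\{R_j(t_j)+\eta^2\frac nd1(t_j>\eta)\Big\}+C_1\Delta(t)\Big\{\kappa_n+\frac{\Delta(t)}n\Big\}. \tag{A.11}$$
Since $\varepsilon$ is small, the last term is at most $\eta\sum_jN_j(t_j)$.

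Let $t^*$ maximize $H$. On $\Omega_1$ we have $\sup_{\mathbb D}|\hat M_n-M|\le C\varepsilon'$. Together with $H(t^*)\ge0$ and (A.3), this gives $\|t^*\|_1\le\varepsilon d$. So (A.11) applies and yields
$$0\le H(t^*)\le\sum_j\{V_j(t_j^*)-\eta N_j(t_j^*)\}.$$
It follows that $\Delta(t^*)\le\Gamma:=\eta^{-1}\sum_jV_j^*$.

Next let $t_j^\circ\le\varepsilon$ attain $W_j^-$. Then $t^\circ$ is admissible and $\|t^\circ\|_1\le\varepsilon d$. Since $S_j(t_j^\circ)\ge0$, we have $\eta N_j(t_j^\circ)\le V_j^*$, so $\Delta(t^\circ)\le\Gamma$ as well. Using (A.11) at $t^\circ$ and at $t^*$, we find
$$\sum_jW_j^--\mathcal E\le H^*\le\sum_jW_j^++\mathcal E,\qquad\mathcal E=C_1\Gamma(\kappa_n+\Gamma/n).$$
By (A.10) and Minkowski's inequality, $\mathbb E\Gamma^2\le Cd^2$. Hence $\mathbb E\mathcal E\le C(d/\sqrt n+d^2/n)$.

Outside $\Omega_1\cap\Omega_2$ we use $|H^*-B(x)|\le Cn$. With (A.9) and (A.10), we conclude that
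$$\mathbb E|H^*-B(x)|\le C\{\sqrt d+d(d/n)^{\beta-1}+d/\sqrt n+d^2/n+ne^{-cn/d}\}.$$
As $d\le n$ and $\beta\le2$, this is (A.6). $\square$

**Proof of Lemma 2.** Draw $A$ uniformly. Then draw the sample from (3), labeling each observation with the component it came from. Let $S\subset A$ be the set of $j$ for which $\nu_j$ was used. The labeled sample has the same likelihood under every $k$-element set containing $S$. So, given the labeled sample, $A$ is uniform among these sets.

If $|S|\le2r$, then $|S\cup A^c|\le2r+p-r=k$, and we draw $A'$ uniformly among the $k$-element sets containing $S\cup A^c$. Otherwise we put $A'=A$.

Given the labeled sample, $A'$ contains $S$, and its law is invariant under the permutations of $\{1,\dots,2p\}$ that fix $S$ pointwise. It is therefore also uniform among the $k$-element sets containing $S$. Hence $A'$ and the sample have the same joint law as $A$ and the sample. Finally, by Markov's inequality,
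$$\mathbb P(|S|>2r)\le nw/(2r+1)\le1/3.\qquad\square$$

**Proof of Theorem 2.** In this proof, $C$ does not depend on $\gamma$. Clearly $P_A$ is within total variation distance $w\le\rho^\beta$ of $P_0$, and it satisfies (F1) with $2L$. For $v\in\mathbb D$,
$$G_g^A(v)=(1-w)G_g^0(v)+\frac wk\,g(0)\sum_{j\in A}\Phi\Big(\frac{v_j-1/2}h\Big).$$
The added term has zero mixed derivatives. Since $k\ge d/3$, its first derivatives are at most $Cw/(kh)\le C\gamma/d$ in absolute value. Their increments over a step $t$ are at most
$$\frac{Cw}{kh}\min(1,t/h)\le C\gamma t^{\beta-1}/d.$$
By (A.1), $\|\xi_v^A-\xi_v^0\|_\infty\le Cw$, so $\partial_jM_A\ge1/(Ld)-C\gamma/d$. Thus $P_A\in\mathcal P(2L)$ for small $\gamma$.

No $\nu_j$ with $j\in A$ charges the orthant below $x(A^c)$. Therefore
$$M_A(x(A^c))=M_0(x(A^c)). \tag{A.12}$$
At $x=x(A')$, the orthant contains all the added mass of $P_{A'}$. Hence $F_{A'}(y|x)\ge F_0(y|x)+w\{1-F_0(y|x)\}$, and by convexity
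$$M_0(x)-M_{A'}(x)\ge w\Psi,\qquad\Psi=m\int_0^1F_0^{m-1}(y|x)\{1-F_0(y|x)\}\,dy.$$
To bound $\Psi$ below, note that $F_0(y|0)\le LF_0(y|x)$ by (F1), and that $a^m-b^m\le ma^{m-1}(1-b)$ for $a,b\in[0,1]$. With (A.3), this gives
$$\frac1{2L}\le M_0(x)-M_0(0)\le L^{m-1}\Psi.$$
So, with $c_0=1/(2L^m)$,
$$M_{A'}(x(A'))\le M_0(x(A'))-c_0w. \tag{A.13}$$

Now use the coupling of Lemma 2. On $\{A^c\subset A'\}$ we have $x(A^c)\le x(A')$, and these points differ in exactly $2r$ coordinates. By (A.3),
$$M_0(x(A'))-M_0(x(A^c))\le Crh/d\le C\gamma w. \tag{A.14}$$
For small $\gamma$, (A.12)–(A.14) give $M_A(x(A^c))-M_{A'}(x(A'))\ge c_0w/2$. But $T_n(x(A^c))\le T_n(x(A'))$. Hence
$$\mathbb P\{|T_n-M_A|(x(A^c))\ge c_0w/4\}+\mathbb P\{|T_n-M_{A'}|(x(A'))\ge c_0w/4\}\ge2/3.$$
By Lemma 2, each term is an average of error probabilities at fixed points of $\mathbb D_0$ under fixed laws of the family. One of those probabilities is at least $1/3$. Since $w=\gamma^{1+\beta}\rho^\beta$, the theorem follows. $\square$

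**Proof of Theorem 3.** By (A.5), $R(\hat M_n)\le Cn^{-1/2}$. In the Example, take $a=1/2$ and $a'=1/2+1/(4\sqrt n)$. The $\chi^2$ divergence of $P^{a'}$ from $P^a$ is at most $1/(4n)$, and the two frontiers differ by at least $cn^{-1/2}$ on $\mathbb D$. Le Cam's two-point bound gives $R(T_n)\ge cn^{-1/2}$ for every $T_n$. This proves (i).

Put $a_n=n^{-1/2}+\rho^\beta$. Part (i) and Theorem 2 with $P_0=P^{1/2}$ give $R(T_n)\ge ca_n$ for every isotonic $T_n$. For $d=1$, part (i) alone suffices. If $d>n$, then $\rho=1$, and (ii) and (iii) follow because $R(\hat M_n^\lambda)\le1$.

If $d\le n$, Theorem 1 and (i) give
$$\mathbb E|\hat M_n^\lambda(x)-M(x)-(2\lambda-1)B(x)/n|\le Ca_n.$$
The upper bounds follow from $B(x)\le Cd$. In the Example $B(x)\ge cd$, so
$$c|2\lambda-1|\rho\le R(\hat M_n^\lambda)+Ca_n\le CR(\hat M_n^\lambda).\qquad\square$$

**Proof of Corollary 1.** If $d=o(n^{1-1/(2\beta)})$, Theorem 1 gives, uniformly in $P$ and $x$,
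$$\sqrt n\{\hat M_n^\lambda(x)-\hat M_n(x)\}=(2\lambda-1)B(x)/\sqrt n+o_p(1). \tag{A.15}$$
This proves sufficiency in (i) and (ii).

If $d\ne o(n^{1-1/(2\beta)})$, pass to a subsequence along which $\sqrt n\rho^\beta$ is bounded away from zero. Along it, $\sqrt{\rho/n}=o(\rho^\beta)$. Let $T_n$ be isotonic, $P_0=P^{1/2}$ and $x^0=\frac12\mathbf 1$. Apply Theorem 2 to the isotonic estimator
$$\tilde T_n=T_n-\hat M_n(x^0)+M_0(x^0).$$
Its proof supplies a law $P_A$ and a point $x\in\{1/2,1/2+h\}^d$. Write $Z=\hat M_n-M_A$. Since $M_A(x^0)=M_0(x^0)$,
$$\tilde T_n(x)-M_A(x)=T_n(x)-\hat M_n(x)+Z(x)-Z(x^0).$$
By (A.1) and (F2), the variable $\xi_x(Y)1(X\le x)-\xi_{x^0}(Y)1(X\le x^0)$ has second moment at most $Ch$ under $P_A$. So (A.5) gives $\mathbb E|Z(x)-Z(x^0)|\le C\sqrt{\rho/n}$. Therefore
$$\mathbb P\{|T_n(x)-\hat M_n(x)|\ge c\rho^\beta\}\ge1/3-o(1),$$
and $T_n$ is not free of charge. This proves (i).

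For necessity in (ii), and for (iii), part (i) lets us assume that (A.15) holds. Then (ii) follows from $B(x)\ge cd$ in the Example. For (iii), every isotonic $T_n$ satisfies
$$2\sup_{\mathbb D}|T_n-\hat M_n|\ge\hat M_n^u(x)-\hat M_n^\ell(x)=2B(x)/n+o_p(n^{-1/2}),$$
and the same bound on $B(x)$ applies. $\square$

**Proof of Theorem 4.** (i) Take arbitrary sequences of laws in $\mathcal Q(L)$ and of points $x\in\mathbb D_0$. Put $M_y=1-F(y|\cdot)$ and $\hat M_y=1-\hat F_n(y|\cdot)$. Then $\hat\psi_{\alpha,n}(v)>y$ if and only if $\hat M_y(v)>1-\alpha$. These estimators take finitely many values, so the same equivalence holds between their upper envelopes, and between their lower envelopes.

We first show that, for $y,y'\in I$,
$$|B^{(y)}(x)-B^{(y')}(x)|\le Cd|y-y'|. \tag{A.16}$$
The steps of the $j$th walk are $\zeta_y(Y_i')$, where $\zeta_y(z)=\{M_y(x)-1(z>y)\}/F_X(x)$ and $Y_i'\sim Q_{j,x}$. By (Q2) and $\partial_jF_X\ge c/d$, we have $\int|\zeta_y-\zeta_{y'}|\,dQ_{j,x}\le C|y-y'|$.

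Run the walks for $y$ and $y'$ on the same draws, and let $\sigma$ be the last time at which either is nonnegative. Their maxima differ by at most $\sum_{i\le\sigma}|\zeta_y-\zeta_{y'}|(Y_i')$. Hoeffding's inequality gives $\mathbb P(\sigma\ge i\mid Y_i')\le Ce^{-ci}$, and (A.16) follows.

Let $y_0=\psi_\alpha(x)$ and $f_0=f(y_0|x)$. For fixed $t\in\mathbb R$, take
$$y=y_0+B_\alpha(x)/n+t/\sqrt n.$$
Then $y\in I$ for large $n$, and both $(y-y_0)^2$ and $(d/n)|y-y_0|$ are $o(n^{-1/2})$. Theorem 1, (A.16) and (Q2) give
$$\hat M_y^u(x)=\hat M_y(x)+B^{(y_0)}(x)/n+o_p(n^{-1/2}),$$
$$M_y(x)=1-\alpha-B^{(y_0)}(x)/n-f_0t/\sqrt n+o(n^{-1/2}).$$
A binomial variance bound, conditional on the number of $X_i\le x$, shows that
$$(\hat M_y-M_y)(x)=(\hat M_{y_0}-M_{y_0})(x)+o_p(n^{-1/2}).$$

Put
$$Z_n=\sqrt n(\hat M_{y_0}-M_{y_0})(x)/f_0,\qquad Z_n'=\sqrt n\{\hat\psi_{\alpha,n}^u(x)-y_0-B_\alpha(x)/n\}.$$
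The sequence $Z_n$ is tight. We have shown that, for each fixed $t$, the event $\{Z_n'>t\}$ has the form $\{Z_n+o_p(1)>t\}$. Applying this on a fine finite grid of values of $t$, as in Ghosh (1971), gives $Z_n'-Z_n\to0$ in probability.

The same argument applies to $\hat\psi^\ell_{\alpha,n}$ with $-B_\alpha(x)$ in place of $B_\alpha(x)$, and to $\hat\psi_{\alpha,n}$ with $0$ in its place. Combining the three expansions proves (i).

(ii) Use the family (3). For $v\in\mathbb D$,
$$F_A(y|v)=F_0(y|v)+\omega(v)\{1-F_0(y|v)\},$$
where $0\le\omega(v)\le2Lw$, $\omega(x(A^c))=0$ and $\omega(x(A))\ge w$. For small $\gamma$, (Q2) shows that this lowers the $\alpha$-quantile by an amount between $(1-\alpha)\omega(v)/L$ and $2L\omega(v)$.

The density on $I$ is multiplied by $1-\omega(v)$, and the added firms have no output in $I$. The derivative bound in (Q1) follows from the proof of Theorem 2, applied with $m=1$ to the output $1(Y>y)$. Conditions (F1) and (F2) are checked as before. Hence $P_A\in\mathcal Q(2L)$, and (A.12) and (A.13) hold for $\psi_\alpha$ with $c_0=(1-\alpha)/L$.

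Finally, $|F_0(y|v)-F_0(y|v')|\le C\|v-v'\|_1/d$, and the density is at least $1/L$ on $I$. So (A.14) also holds for $\psi_\alpha$. The rest of the proof of Theorem 2 is unchanged. $\square$
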